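# THE CONVERGENCE BALL OF THE NEWTON-ARITHMETIC MEAN METHOD WITH REORDERINGS UNDER WEAK LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine asymptotically the convergence ball of the Newton-arithmetic mean method in Euclidean $\mathbb R^k$, with forward and backward Gauss–Seidel splittings and a fixed number $j\ge2$ of inner iterations. The equation is defined on the ball of radius $1/L$ about its solution, satisfies the radius Lipschitz condition with constant $L$, and has an invertible diagonal Jacobian at the solution. If the unknowns may be reordered $m$ times, with $m$ fixed, the optimal radius is
$$(1+o(1))\,\frac2L\left(\frac{\pi}{2\sqrt2\,\ln k}\right)^{1/2^m},\qquad k\to\infty .$$
Random orderings attain this radius, and orderings chosen with full knowledge of the equation do no better. For a sufficiently small ball independent of $k$, $\log_2\ln\ln k+O(1)$ reorderings are necessary and sufficient. In particular, the theorem of Argyros and George for this method loses its dimension-free radius if its hypothesis on the inner iteration is imposed only at the solution.

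2020 Mathematics Subject Classification: 65H10, 65F10, 15A60.

Key words and phrases: Newton-arithmetic mean method, convergence ball, weak Lipschitz condition, reordering, triangular truncation.

## 1. Introduction

We consider the iterative solution of a system
$$F(x)=0,\tag{1.1}$$
where $F$ maps an open ball $U(x^*,R)\subset\mathbb R^k$ into $\mathbb R^k$, is Fréchet differentiable and vanishes at $x^*$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm and its induced norm, and $\|\cdot\|_F$ for the Frobenius norm.

The Newton-arithmetic mean method (NAM) of Galligani [6] solves each Newton system approximately by averaging two splitting iterations. We use the lower and upper triangular splittings (cf. [12]), which depend on how the unknowns are ordered. An *ordering* is a permutation $\sigma$, where $\sigma(p)$ is the position of the $p$th equation and unknown. For a matrix $J$, let $\mathcal L_\sigma(J)$ keep the entries $J_{pq}$ with $\sigma(p)>\sigma(q)$, and let $\mathcal U_\sigma(J)$ keep those with $\sigma(p)<\sigma(q)$. Set
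$$M_1=J-\mathcal U_\sigma(J),\qquad M_2=J-\mathcal L_\sigma(J),\qquad H_\sigma(J)=I-\tfrac12(M_1^{-1}+M_2^{-1})J.\tag{1.2}$$
By [2, (3.14)], (NAM) with $j$ inner iterations is
$$x_{n+1}=x_n-\bigl(I-H_{\sigma_n}(F'(x_n))^j\bigr)F'(x_n)^{-1}F(x_n).\tag{1.3}$$
An initial ordering $\sigma_{-1}$ is given, and each $n\ge0$ with $\sigma_n\ne\sigma_{n-1}$ counts as one *reordering*.

We use the radius and center Lipschitz conditions of Wang [13] with constant averages:
$$\|F'(x^*)^{-1}(F'(x)-F'(x^*+t(x-x^*)))\|\le L(1-t)\|x-x^*\|,\quad 0\le t\le1,\tag{1.4}$$
$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|.\tag{1.5}$$
Under (1.4), Newton's method has the optimal radius $2/(3L)$ [13]. Chen and Sun [4] treated Newton-like methods, including (NAM), and Ferreira and Gonçalves [5] gave a majorant analysis of Newton-like methods. Argyros and George [2, Corollary 3.5] used (1.5) to enlarge the radius for (NAM) to
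$$\frac{2(1-a_2)^2}{La_1+2L_0(1-a_2)^2}.$$
This does not involve $k$. However, it requires the inner iteration matrix to satisfy
$$\|I-H(x)\|\le a_1,\qquad\|H(x)\|\le a_2<1\qquad\text{on the whole ball}.\tag{1.6}$$

The improvement in [2] comes from centering a hypothesis at the solution. We ask how much of the ball survives if (1.6) is centered as well. For local convergence alone, a condition at $x^*$ is classically sufficient [9].

We study the most favorable case. The **(D) conditions** are: $F$ is differentiable on $U(x^*,1/L)$, $F(x^*)=0$, $F'(x^*)$ is invertible and diagonal, and (1.4) holds. Then $H_\sigma(F'(x^*))=0$ for every $\sigma$, and the step (1.3) is defined throughout the domain. A run that leaves the domain is counted as not convergent.

For fixed $j$, let $r_m(k)$ be the supremum of the $r\le1/L$ with the following property. Every $F$ satisfying (D) has an initial ordering such that, from each $x_0\in U(x^*,r)$, some run with at most $m$ reorderings converges to $x^*$. Both the times of the reorderings and the new orderings may depend on $F$ and $x_0$. For fixed $j\ge2$ and $m\ge0$ we prove
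$$r_m(k)=(1+o(1))\frac{R_m}{L},\qquad R_m:=2\left(\frac{\pi}{2\sqrt2\,\ln k}\right)^{1/2^m}.\tag{1.7}$$
Thus the radius has order $1/\ln k$ without reordering, and each reordering gains exactly one square root.

The closest work on orderings concerns linear systems. Oswald [10] showed that triangular truncation causes a logarithmic loss in the worst-case rate of SOR. Oswald and Zhou [11] removed this loss in expectation by reshuffling. They also proved, following Kashin, that every Hermitian matrix has an ordering in which triangular truncation increases its norm by at most an absolute factor. So one reordering removes the logarithm in that setting. By (1.7), no bounded number does so for (NAM).

Our example follows the resisting oracle idea of Nemirovsky and Yudin [8]. Each iterate encodes the ordering that produced it, and the Jacobian at that iterate is made unfavorable for that ordering.

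The matrix $H_\sigma(J)$ is unchanged if the rows of $J$ are rescaled or if $\sigma$ is reversed. Under (D) we therefore normalize
$$x^*=0,\qquad F'(0)=I,\qquad L=1.$$
Put $K_\sigma(G)=\frac12(\mathcal L_\sigma(G)-\mathcal U_\sigma(G))$. We need two auxiliary lemmas. The first is taken from [1].

**LEMMA 1.1.** *There are numbers $b_k=(1/\pi+o(1))\ln k$ such that $\|\mathcal L_\sigma(G)\|$ and $\|\mathcal U_\sigma(G)\|$ are at most $b_k\|G\|$ for every $k\times k$ matrix $G$ and every $\sigma$.*

**LEMMA 1.2.** *Let $J=I+G+E$ and $K=K_\sigma(G)$. Suppose $\|K\|\le\kappa<1$ and $\eta:=\|G\|+\|E\|_F\le(1-\kappa)/2$. Then*
$$\|M_i^{-1}\|\le\frac2{1-\kappa},\qquad \|H_\sigma(J)+K^2(I-K^2)^{-1}\|\le\frac{4\eta}{(1-\kappa)^2}.$$

*Proof.* We have $M_1=I+K+E_1$, where $E_1=\frac12(G+\operatorname{diag}G)+E-\mathcal U_\sigma(E)$ has norm at most $\eta$. The Banach lemma bounds $M_1^{-1}$. Hence
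$$M_1^{-1}J-(I+K)^{-1}=M_1^{-1}(J-I)-M_1^{-1}E_1(I+K)^{-1}$$
has norm at most $4\eta/(1-\kappa)^2$. The same holds for $M_2$ with $-K$ in place of $K$. The mean of $(I+K)^{-1}$ and $(I-K)^{-1}$ is $(I-K^2)^{-1}$, which gives the result. $\square$

## 2. Local convergence of (NAM)

Suppose the (D) conditions. For $\rho=\|x\|<1$ put $s=F'(x)^{-1}F(x)$, and let $x_+$ be the next iterate. We have $\|F'(x)-I\|\le\rho$ and
$$x-s=F'(x)^{-1}\int_0^1(F'(x)-F'(tx))x\,dt.$$
Therefore
$$x_+=(x-s)+H_\sigma(F'(x))^js,\qquad\|x-s\|\le\frac{\rho^2}{2(1-\rho)}.\tag{2.1}$$

First we give a ball on which the ordering does not matter.

**THEOREM 2.1.** *Let $0<\varepsilon<1$ and let $k$ be sufficiently large in terms of $\varepsilon$. Under (D), if $\|x_0\|\le(1-\varepsilon)R_0$, then (NAM) converges for every $j\ge1$ and every sequence of orderings.*

*Proof.* Let $\rho\le(1-\varepsilon)R_0$ and $G=F'(x)-I$. For large $k$, Lemma 1.1 gives $\|K_\sigma(G)\|\le\kappa:=(1-\varepsilon/2)/\sqrt2$. By Lemma 1.2 and (2.1),
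$$\|x_+\|\le\left(\frac{\kappa^2}{1-\kappa^2}+O(R_0)\right)\|x\|.$$
Since $\kappa^2<1/2$, the factor is less than $1$ for large $k$. $\square$

Next we estimate $j$ inner iterations in one random ordering. The proof uses polynomial interpolation in $1/N$, a device used in other settings in [3] and [14].

**LEMMA 2.2.** *Let $C_j=450\cdot4^{5j}$ and $C_j\|G\|\le1/2$. For a fixed vector $s$ and a uniformly random $\sigma$,*
$$\bigl(\mathbb E\|H_\sigma(I+G)^js\|^2\bigr)^{1/2}\le2(C_j\|G\|)^j\|s\|.$$

*Proof.* Assume $G\neq0$ and $\|s\|=1$, and put $W=G/\|G\|$. Definition (1.2) makes sense for any integer-valued map $c$ in place of $\sigma$, with ties allowed. Since $H_c(I)=0$, we can expand
$$H_c(I+zW)^js=\sum_{\nu\ge j}z^\nu v_\nu(c).$$

Suppose $c$ takes at most $N$ values and $z\in\mathbb C$, $|z|\le1/2$. Then $M_i$ is block triangular with at most $N$ blocks. Its diagonal blocks have inverses of norm at most $2$, and the rest of each block row has norm at most $1/2$. When $M_iy=f$ is solved by substitution, the norm $Y_p$ of the first $p$ computed blocks satisfies $Y_p\le2Y_{p-1}+2\|f\|$. Thus $\|M_i^{-1}\|\le2(2^N-1)$ and $\|H_c(I+zW)\|\le3\cdot2^N-2\le4^N$. Cauchy's estimate gives
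$$\|v_\nu(c)\|\le2^\nu4^{jN}.\tag{2.2}$$

The vector $v_\nu(c)$ is obtained by applying to $s$ a fixed linear combination of products of $\nu$ factors from $W,\mathcal L_c(W),\mathcal U_c(W)$. So $\|v_\nu(c)\|^2$ is a sum of terms, each depending only on the order pattern of $c$, including ties, on at most $d=4\nu$ indices.

Let the values of $c$ be independent and uniform in $\{1,\dots,N\}$. A given pattern on $p$ indices with $q$ distinct values has probability $\binom NqN^{-p}$. This is a polynomial in $1/N$ of degree at most $p$. Its constant term is $1/p!$ if $q=p$ and $0$ otherwise, which is the probability of that pattern under $\sigma$. Hence there is a polynomial $P$ of degree at most $d$ with
$$P(1/N)=\mathbb E\|v_\nu(c)\|^2,\qquad P(0)=\mathbb E\|v_\nu(\sigma)\|^2.$$
Interpolate at $1/N$ for $N=1,\dots,d+1$. The absolute values of the Lagrange weights at $0$ have sum
$$\sum_{N=1}^{d+1}\frac{N^d}{(N-1)!\,(d+1-N)!}\le\frac{2^d(d+1)^d}{d!}\le2^de^{d+1}\le15^d.$$
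Since $d+1\le5\nu$, (2.2) gives $P(0)\le C_j^{2\nu}$.

For a permutation, the $M_i$ are triangular with nonzero diagonal when $|z|<1$. The series therefore converges at $z=\|G\|$, and Minkowski's inequality completes the proof. $\square$

**THEOREM 2.3.** *Suppose the (D) conditions.*

(a) *Fix $j\ge2$, $m\ge0$ and $0<\varepsilon<1$, and let $\|x_0\|\le(1-\varepsilon)R_m$. Choose $\sigma_0,\dots,\sigma_{m-1}$ independently and uniformly, and make no further reordering. Then (NAM) converges with probability tending to $1$ as $k\to\infty$, uniformly in $F$ and $x_0$.*

(b) *Let $j\ge1$ and $B_j=5C_j$. If $\|x\|\le1/(2B_j)$, then some ordering gives $\|x_+\|\le B_j\|x\|^2$.*

*Proof.* (a) Consider a step $n<m$ with $0<\rho=\|x_n\|\le R_m$. By Lemma 2.2 and Markov's inequality,
$$\|H_{\sigma_n}(F'(x_n))^js\|\le\rho^{3/2}\|s\|$$
except with conditional probability at most $4C_j^4\rho$. When this holds, (2.1) gives $\|x_{n+1}\|\le(1+o(1))\rho^2/2$. Thus, with probability at least $1-4mC_j^4R_m$,
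$$\|x_m\|\le(1+o(1))\,2(\|x_0\|/2)^{2^m}\le(1-\varepsilon/2)R_0.$$
Theorem 2.1 then applies.

(b) By Lemma 2.2, some ordering gives $\|H_\sigma(F'(x))^js\|\le2C_j\rho\|s\|$. Now use (2.1) with $\|x-s\|\le2\rho^2$ and $\|s\|\le2\rho$. $\square$

## 3. Optimality of the convergence ball

In this section we construct an equation on which keeping the ordering increases the error, while changing it gains little more than one Newton step.

Fix $j\ge1$, $\theta\in(0,1)$ and $\kappa\in(1/\sqrt2,1)$. All constants, $o(\cdot)$ terms and thresholds for $k$ depend only on these three numbers. Put
$$\ell=\ln k,\qquad t_*=\frac{\pi\kappa}{\theta\ell},\qquad\psi(t)=\frac{\theta^2t^2}{2(1+t)},\qquad\omega=(-1)^j.$$
At a point $x$ with $0<\rho=\|x\|<1$ we shall prescribe
$$F(x)=\beta x,\quad F'(x)=J,\quad Jx=\alpha x,\qquad\text{where}\quad\alpha=1+\omega\theta\rho,\quad\beta=1+\tfrac12\omega\theta\rho.\tag{3.1}$$
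With the ordering $\tau$, the next iterate is then
$$T_\tau(J)=\Bigl(1-\frac\beta\alpha\Bigr)x+\frac\beta\alpha H_\tau(J)^jx.\tag{3.2}$$
Note that $1-\beta/\alpha=\omega\theta\rho/(2\alpha)\neq0$ and $3/4\le\beta/\alpha\le1/(1-\theta)$.

**LEMMA 3.1.** *There is $c>0$ such that the following holds for large $k$. Let $\sigma$ be an ordering, and let $x$ have no zero coordinate and satisfy*
$$t_*\le\rho<1,\qquad\|x\|_\infty\le k^{-1/2}\exp(\ell^{3/4}).\tag{3.3}$$
*Put $\Lambda=\exp(j\ell^{2/3})$. There is a matrix $J$ with $Jx=\alpha x$ and $\|J-I\|<\rho$ such that:*

(a) *$\|T_\sigma(J)\|>(1+c)\rho$ and $\|T_\sigma(J)\|_\infty<\Lambda\|x\|_\infty$;*

(b) *if $\rho\ge\ell^{-1/2}$, then $\|T_\tau(J)\|>\psi(\rho)$ and $\|T_\tau(J)\|_\infty<\Lambda\|x\|_\infty$ for every $\tau$.*

*Proof.* Put $u=x/\rho$ and $Q=I-uu^T$. Define
$$(N,a)=\begin{cases}(\lceil\exp(\ell^{2/3})\rceil,\ \alpha),&\rho\ge\ell^{-1/2},\\ (\lceil k\exp(-\ell^{5/6})\rceil,\ 1),&\rho<\ell^{-1/2}.\end{cases}$$
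In both cases (3.3) gives $\sqrt N\|u\|_\infty=o(1)$.

*The matrix.* List the indices by decreasing $|u_p|$ and cut the list into blocks of $N$, leaving fewer than $N$ indices at the end. Let $i_p\in\{1,\dots,N\}$ be the rank of $\sigma(p)$ within the block of $p$. With $h=\sum_{i=1}^N1/i\ge\ln N$, set
$$G_{pq}=\frac\kappa h\,\frac{\operatorname{sgn}(u_pu_q)}{i_p-i_q}\tag{3.4}$$
for distinct $p,q$ in the same block, and set all other entries to zero.

The matrix $G$ is skew-symmetric, and $\|G\|_\infty\le2\kappa$. Hilbert's inequality [7] says that the matrix with off-diagonal entries $1/(p-q)$ and zero diagonal has norm at most $\pi$. Thus $\|G\|\le\pi\kappa/h$. For every $\tau$, the matrix $K_\tau=K_\tau(G)$ is symmetric with absolute row sums at most $\kappa$, so $\|K_\tau\|\le\kappa$.

Define $\bar u$ by lowering each $|u_p|$ to the minimum in its block, keeping signs, and replacing the leftover coordinates by zero. The largest changes in the successive blocks and in the leftover part sum to at most $\|u\|_\infty$. Hence $\|u-\bar u\|\le\sqrt N\|u\|_\infty=o(1)$. Since $\sum_{i\ne i'\le N}|i-i'|^{-1}=2N(h-1)$, we have $\langle K_\sigma\bar u,\bar u\rangle=\kappa(1-1/h)\|\bar u\|^2$. Consequently
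$$\langle K_\sigma u,u\rangle=\kappa-o(1).\tag{3.5}$$

Now take
$$J=\alpha uu^T+aQ(I+G)Q.$$
Then $Jx=\alpha x$ and
$$\|J-I\|\le\max\{\theta\rho,\ |a-1|+a\|G\|\}.$$
In the first case the second entry is at most $\theta\rho+2\pi\ell^{-2/3}<\rho$. In the second case it is at most $\pi\kappa/(\ell-\ell^{5/6})<t_*\le\rho$.

*Euclidean estimates.* With $g=Gu$ we have
$$J/a=I+G+E,\qquad E=(\alpha/a-1)uu^T+ug^T-gu^T.$$
The number $\eta=\|G\|+\|E\|_F$ is $O(\ell^{-2/3})=o(\rho)$ in the first case and $O(\ell^{-1/2})$ in the second. Let
$$\phi(t)=\Bigl(\frac{t^2}{1-t^2}\Bigr)^j.$$
Since $H_\tau(J)=H_\tau(J/a)$, Lemma 1.2 gives $H_\tau(J)^j=\omega\phi(K_\tau)+O(\eta)$. By (3.2),
$$\frac{\|T_\tau(J)\|}\rho\ge\frac{\omega\langle T_\tau(J),u\rangle}\rho=\frac{\theta\rho}{2\alpha}+\frac\beta\alpha\langle\phi(K_\tau)u,u\rangle+O(\eta).\tag{3.6}$$
The matrix $\phi(K_\tau)$ is positive semidefinite, and $\alpha\le1+\rho$. This proves the first inequality of (b).

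The function $\phi$ is convex on $(-1,1)$, and $\phi(\kappa)>1$. The spectral theorem, Jensen's inequality and (3.5) give $\langle\phi(K_\sigma)u,u\rangle\ge\phi(\kappa)-o(1)$. Also
$$\frac{\theta\rho}{2\alpha}+\frac\beta\alpha=\Bigl|1-\frac\beta\alpha\Bigr|+\frac\beta\alpha\ge1.$$
For $\tau=\sigma$, the right side of (3.6) is therefore at least $1+\frac34(\phi(\kappa)-1)-o(1)$. This proves the first inequality of (a), with $c=(\phi(\kappa)-1)/2$.

*Maximum norm estimates.* Use the norm $|y|_*=\|y\|_\infty+\|u\|_\infty\|y\|$. Since $\|g\|_\infty\le2\|u\|_\infty$, every row of $E$ has Euclidean norm at most $4\|u\|_\infty$. So $|(I+G+E)y|_*\le C|y|_*$.

Let $M$ be either splitting matrix of $I+G+E$ in the ordering $\tau$, and let $M_0$ be the corresponding matrix of $I+G$. Then $M=M_0+E'$, where $E'$ keeps some entries of $E$. Lemma 1.2 bounds $\|M^{-1}\|$ and $\|M_0^{-1}\|$ by constants. The identity $M^{-1}y=M_0^{-1}(y-E'M^{-1}y)$ gives
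$$|M^{-1}y|_*\le C(1+\|M_0^{-1}\|_\infty)|y|_*.$$
If $\tau=\sigma$, then $\|M_0-I\|_\infty\le\kappa$, so $\|M_0^{-1}\|_\infty\le1/(1-\kappa)$. For arbitrary $\tau$, each row of $M_0^{-1}$ has at most $N$ nonzero entries, so $\|M_0^{-1}\|_\infty\le C\sqrt N$.

As $|x|_*=2\|x\|_\infty$, we obtain
$$\|T_\sigma(J)\|_\infty\le C\|x\|_\infty,\qquad\|T_\tau(J)\|_\infty\le CN^{j/2}\|x\|_\infty.$$
For large $k$ we have $C<\Lambda$, and in the first case $CN^{j/2}<\Lambda$. The proof is complete. $\square$

The next lemma shows that, after an arbitrarily small change of $J$, the new iterate determines the ordering up to reversal. All lines below pass through the origin.

**LEMMA 3.2.** *Let $k\ge4$, let $x\in U(0,1)$ have no zero coordinate, and let finitely many lines be given. For a dense set of $J$ in the affine space $\mathcal A=\{J:Jx=\alpha x\}$:*

(i) *no $T_\tau(J)$ has a zero coordinate or lies on one of the given lines;*

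(ii) *$T_\tau(J)$ and $T_{\tau'}(J)$ are linearly independent unless $\tau'$ is $\tau$ or its reverse.*

*Proof.* There are finitely many requirements. Each says that a vector of rational functions on $\mathcal A$ is nonzero. It suffices to satisfy each one separately at some point of $\mathcal A$ with nonzero diagonal.

At $J=\alpha I$ we have $T_\tau=(1-\beta/\alpha)x$. This settles the coordinates and every line except $\mathbb Rx$.

For distinct indices $p,q,r$, put $W=e_pe_q^T+e_qe_r^T+e_re_q^T$. For small $t$ we can rescale the rows of $I+tW$ so that it belongs to $\mathcal A$, and this does not change $H_\tau$. Directly from (1.2),
$$H_\tau(I+tW)=-\frac t2W+\frac{t^2}2\bigl(W^2-\mathcal L_\tau(W)^2-\mathcal U_\tau(W)^2\bigr)+O(t^3).$$
The vector $W^jx$ has exactly three nonzero coordinates, so it is not parallel to $x$. Hence $T_\tau\notin\mathbb Rx$ for small $t\ne0$.

If $\tau'$ is neither $\tau$ nor its reverse, choose the indices so that $q$ lies between $p$ and $r$ in $\tau$ but not in $\tau'$. The sum $\mathcal L(W)^2+\mathcal U(W)^2$ equals $e_pe_r^T$ for $\tau$ and $0$ for $\tau'$. Since $We_p=0$,
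$$T_{\tau'}-T_\tau=\frac\beta\alpha\,\frac{t^2}2\Bigl(-\frac t2\Bigr)^{j-1}(W^{j-1}x)_r\,e_p+O(t^{j+2}).$$
Here $(W^{j-1}x)_r\in\{x_q,x_r\}$ is nonzero. Also $T_\tau=(1-\beta/\alpha)x+O(t)$, and $x$ is not parallel to $e_p$. This gives (ii) for small $t\neq0$. $\square$

**LEMMA 3.3.** *Let $y_1,\dots,y_n$ be nonzero points of $U(0,1)$ on distinct lines. Suppose*
$$J_iy_i=(1+\omega\theta\|y_i\|)y_i,\qquad\|J_i-I\|<\|y_i\|.$$
*Then there is a $C^1$ map $F$ satisfying (D), with $F'(0)=I$ and $L=1$, such that (3.1) holds at each $y_i$ with $J=J_i$.*

*Proof.* Let $\Phi_0(x)=\frac12\omega\theta\|x\|x$. At a unit vector $v$, its derivative $\frac12\omega\theta(I+vv^T)$ has norm $\theta$. Put
$$u_i=\frac{y_i}{\|y_i\|},\qquad\Gamma_i=\frac{J_i-I}{\|y_i\|},\qquad Z_i=\Gamma_i-\Phi_0'(u_i).$$
Then $\|\Gamma_i\|<1$, $\|Z_i\|\le2$ and $Z_iu_i=0$.

For small $\delta>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$ and satisfies $|t\chi'(t)|\le\delta$. Such a function exists because $\int_0^\delta dt/t=\infty$. Define $\Phi(0)=0$ and
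$$\Phi(x)=\Phi_0(x)+\sum_i\chi\Bigl(\Bigl\|\frac x{\|x\|}-u_i\Bigr\|\Bigr)\|x\|Z_ix.$$
For small $\delta$, the summands have disjoint supports away from the origin.

If $v$ is a unit vector with $d=\|v-u_i\|<\delta$, then $\|Z_iv\|\le2d$. Hence
$$\Phi'(v)=(1-\chi(d))\Phi_0'(u_i)+\chi(d)\Gamma_i+O(\delta).$$
At all other unit vectors, $\Phi'=\Phi_0'$. So $\|\Phi'(v)\|\le1$ on the unit sphere when $\delta$ is small. Moreover, $\Phi(u_i)=\Phi_0(u_i)$ and $\Phi'(u_i)=\Gamma_i$.

The map $\Phi$ is positively homogeneous of degree two. Therefore $F(x)=x+\Phi(x)$ is $C^1$ and has the prescribed data. Finally, $F'(x)-F'(tx)=(1-t)\Phi'(x)$, which gives (1.4). $\square$

We write $\psi^m$ for the $m$th iterate of $\psi$.

**THEOREM 3.4.** *Let $k$ be sufficiently large in terms of $j,\theta,\kappa$. Let $0<r<1$ and $m\ge0$ satisfy*
$$\psi^m(r)\ge t_*.\tag{3.7}$$
*There is a $C^1$ map $F$ satisfying (D), with $F'(0)=I$ and $L=1$, that has the following property. For every initial ordering there is a point $x_0$ with $\|x_0\|=r$ from which every run of (NAM) with at most $m$ reorderings leaves $U(0,1)$.*

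*Proof.* Identify each ordering with its reverse. This changes no iterate and does not increase the number of reorderings.

We construct a forest whose nodes are triples $(x,\sigma,p)$: a point, the current ordering, and the number of reorderings used. For each $\sigma$, choose a root $(x,\sigma,0)$ with $\|x\|=r$, $\|x\|_\infty\le2k^{-1/2}$ and no zero coordinate. Choose the roots on distinct lines.

Process the nodes one at a time. At $(x,\sigma,p)$, take $J$ from Lemma 3.1. Perturb it by Lemma 3.2, applied to the lines of all nodes created so far, preserving the strict inequalities of Lemma 3.1. Create the child $(T_\sigma(J),\sigma,p)$. If $p<m$, also create $(T_\tau(J),\tau,p+1)$ for every $\tau\ne\sigma$. Discard children whose points have norm at least $1$.

We verify by induction that the lemmas apply at each node. Lemma 3.2 keeps all coordinates nonzero. We claim also that
$$\|x\|\ge\psi^p(r).\tag{3.8}$$
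This holds at the roots. The function $\psi$ is increasing, with $\psi(t)\le\min\{t/2,t^2\}$, and $t_*\ge1/\ell$. Thus (3.7) and (3.8) give $\|x\|\ge t_*$. If $p<m$, they also give $\|x\|^2\ge\psi(\|x\|)\ge t_*\geq1/\ell$, so part (b) of Lemma 3.1 is available. Parts (a) and (b) then pass (3.8) to the children.

It remains to check the second condition of (3.3). By (3.7), $m\le\log_2\ell$. On the path to a node, all norms lie in $[1/\ell,1)$, and every step without reordering multiplies the norm by more than $1+c$. The path therefore has length at most
$$m+(m+1)\frac{\ln\ell}{\ln(1+c)}=O(\ln^2\ell).$$
Each step multiplies the maximum norm by at most $\Lambda$. Hence
$$\|x\|_\infty\le2k^{-1/2}\exp\bigl(O(\ell^{2/3}\ln^2\ell)\bigr)\le k^{-1/2}\exp(\ell^{3/4}),$$
which completes the induction.

The forest has bounded depth, so it is finite, and its points lie on distinct lines. Lemma 3.3 provides one map $F$ with all the chosen data. A run from a root with at most $m$ reorderings follows the forest for as long as it stays in $U(0,1)$. It must therefore leave that ball. $\square$

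## 4. Special cases and applications

We now combine Sections 2 and 3. The statements are given for general $L$.

**COROLLARY 4.1.** *Fix $j\ge1$ and $m\ge0$. If $j\ge2$ or $m=0$, then (1.7) holds. In all cases, $Lr_m(k)$ has exact order $(\ln k)^{-1/2^m}$ as $k\to\infty$.*

*Proof.* Take $L=1$. Given $\varepsilon>0$, choose $\theta,\kappa$ with $\theta^3(1+\varepsilon)>\sqrt2\kappa$. For $r=(1+\varepsilon)R_m$ and large $k$,
$$\psi^m(r)\ge(1-o(1))\bigl(\theta^2(1+\varepsilon)\bigr)^{2^m}R_0>\frac{\sqrt2\kappa}\theta R_0=t_*.$$
Theorem 3.4 gives $r_m(k)\le(1+\varepsilon)R_m$ for every fixed $j$. Theorems 2.1 and 2.3(a) give the matching bound when $m=0$ or $j\ge2$.

For $j=1$, suppose $B_1\|x_0\|\le(\ln k)^{-1/2^m}$. By Theorem 2.3(b), we can reach $\|x_m\|\le1/\ln k$ with at most $m$ reorderings. Theorem 2.1 then applies. $\square$

In particular, for fixed $j\ge2$,
$$r_0(k)\sim\frac{\pi}{\sqrt2\,L\ln k},\qquad r_1(k)\sim\frac1L\Bigl(\frac{\sqrt2\,\pi}{\ln k}\Bigr)^{1/2}.$$
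At any fixed factor beyond the second radius, and for large $k$, there are an equation and a starting point for which all $k!$ fixed orderings fail. Newton's method for that same equation converges on $U(x^*,2/(3L))$.

**COROLLARY 4.2.** *Fix $j\ge1$ and $0<r\le1/(2B_j)$. The least $m$ for which $r_m(k)\ge r/L$ is*
$$\log_2\ln\ln k+O(1),$$
*where the constant depends only on $j$ and $r$.*

*Proof.* Take $L=1$. From $\|x_0\|\le r$, Theorem 2.3(b) yields $B_j\|x_m\|\le2^{-2^m}$. So $m=\lceil\log_2\log_2\ln k\rceil$ suffices by Theorem 2.1.

For the converse take $\theta=1/2$ and $\kappa=3/4$. Then $\psi(t)\ge t^2/16$ on $[0,1]$, so $\psi^m(r/2)\ge16(r/32)^{2^m}$. This is at least $16/\ln k>t_*$ whenever $2^m\le\ln\ln k/\ln(32/r)$. For such $m$, Theorem 3.4 gives $r_m(k)\le r/2$. $\square$

**REMARK 4.3.** Suppose that (1.4) is replaced in (D) by (1.5), on $U(x^*,1/L_0)$. The examples remain admissible, since they satisfy (1.4) with $L=L_0$. The bound on $\|x-s\|$ in (2.1) is multiplied by $3$, which does not affect Theorems 2.1 and 2.3(b). Hence the asymptotic formula for $r_0$, the order of every $r_m$, and Corollary 4.2 all hold with $L_0$ in place of $L$.

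Finally we give a centered version of [2, Corollary 3.5] for the triangular splittings, in which $F'(x^*)$ need not be diagonal.

**THEOREM 4.4.** *Fix $\sigma$, and let $J_*=F'(x^*)$ have splitting matrices $M_{1*},M_{2*}$. Suppose these three matrices are invertible and*
$$\|H_\sigma(J_*)\|\le a_2<1,\qquad\|M_{i*}^{-1}\|\,\|J_*\|\le\mu\quad(i=1,2),$$
*where $\mu\ge1$. If (1.5) holds on $U(x^*,r)$, where*
$$r=\frac{1-a_2}{16\mu^2(b_k+1)L_0},$$
*then (NAM) with the ordering $\sigma$ converges from every point of that ball, for every $j\ge1$.*

*Proof.* Let $x\in U(x^*,r)$, $J=F'(x)$ and $\rho=L_0\|x-x^*\|$. By Lemma 1.1, the matrix $Y_i=M_{i*}^{-1}(M_i-M_{i*})$ has norm at most $\mu(b_k+1)\rho\le1/2$. The identity
$$M_i^{-1}J-M_{i*}^{-1}J_*=(I+Y_i)^{-1}\bigl(M_{i*}^{-1}(J-J_*)-Y_iM_{i*}^{-1}J_*\bigr)$$
gives
$$\|H_\sigma(J)\|\le a_2+4\mu^2(b_k+1)\rho\le a_2+\frac{1-a_2}4.$$
By (1.5) and the mean value inequality, $s=J^{-1}F(x)$ satisfies
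$$\|x-x^*-s\|\le\frac{3\rho}{2(1-\rho)}\|x-x^*\|\le2\rho\|x-x^*\|.$$
Consequently
$$\|x_+-x^*\|\le(\|H_\sigma(J)\|+4\rho)\|x-x^*\|\le\frac{1+a_2}2\|x-x^*\|.\qquad\square$$

**REMARK 4.5.** By Theorem 3.4, the order $1/\ln k$ in Theorem 4.4 cannot be improved, even for $a_2=0$ and $\mu=1$. Thus centering (1.6) costs a factor of exact order $\ln k$.

The optimality statements are asymptotic in $k$. The examples satisfy the conditions (1.4) and (1.5) used in [2], but their derivatives vary rapidly across rays. We do not claim (1.7) for the smaller class of maps whose derivative satisfies an ordinary Lipschitz condition with constant $L$.
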